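\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A short proof of asymptotic normality in multiple-set linear canonical analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Nkiet (2017): under finite fourth moments, the empirical operator of multiple-set linear canonical analysis (MSLCA) is asymptotically normal. Once its denominators are cleared, the estimation error equals a mean of independent operators plus explicit quadratic terms, so no inverse square root has to be expanded or differentiated. The limiting law of the canonical coefficients, with arbitrary multiplicities, is then deduced from Sylvester's law of inertia. The null distributions of the related test for mutual non-correlation are also recovered.
\end{abstract}

\section{Introduction}

Multiple-set linear canonical analysis (MSLCA) describes the linear relations among several random vectors, see Kettenring (1971) and Gifi (1991). It amounts to the spectral analysis of an operator $T=\Phi^{-1/2}\Psi\Phi^{-1/2}$, where $\Phi$ and $\Psi$ collect the covariances within and between the sets. The main theorem of Nkiet (2017), Theorem 3.2 there, states that the empirical version of $T$ is asymptotically normal. All the other limiting laws in that paper are derived from it. Its proof splits the error into three terms, rewrites them through a formula for $A^{-1/2}-I$, and estimates the distance between a random linear map on the space of operators and its limit. The same splitting and formula appear in the work of Djemby Bivigou and Nkiet (2018) on robust MSLCA. The shortest alternative known to us is the delta method, which is classical for correlation matrices (e.g., Neudecker and Wesselman (1990)). With blocks in place of scalars, it requires the differentiability and the derivative of the operator function $A\mapsto A^{-1/2}$. In both approaches, the work lies in linearizing an inverse square root.

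In this paper, we show that this work can be dispensed with. Notation is fixed in Section 2. In Section 3, we multiply the error on both sides by the square root of the empirical version of $\Phi$. What remains is a polynomial identity of degree two, from which the theorem follows by the central limit theorem and Slutsky's theorem. We then treat the canonical coefficients. For these, Nkiet (2017) invokes a theorem of Eaton and Tyler (1991, 1994) based on Wielandt's inequality; we give a direct argument by a single congruence. Section 4 recovers the results on testing for mutual non-correlation. The limit theorems are due to Nkiet (2017), and our contribution lies in their proofs, which use no result of that paper.

\section{Multiple-set linear canonical analysis of Euclidean random variables}

Let $\mathcal X$ be the orthogonal direct sum of $K\geq2$ Euclidean spaces $\mathcal X_1,\dots,\mathcal X_K$. We write $q$ for its dimension, $I$ for its identity operator and $\tau_k:\mathcal X\to\mathcal X_k$ for the coordinate maps. Operators carry the operator norm, and $x\otimes y$ is the map $u\mapsto\langle x,u\rangle y$. The $(k,\ell)$ block of an operator $A\in\mathcal L(\mathcal X)$ is $\tau_kA\tau_\ell^*$. The block-diagonal and off-diagonal parts of $A$ are
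\[
g(A)=\sum_{k=1}^K\tau_k^*\tau_kA\tau_k^*\tau_k
\qquad\text{and}\qquad f(A)=A-g(A).
\]

Let $X=(X_1,\dots,X_K)$ be a centered, square integrable random variable in $\mathcal X$. The $(k,\ell)$ block of $X\otimes X$ is $X_\ell\otimes X_k$, so the covariance operator $V=\mathbb E(X\otimes X)$ has blocks $V_{k\ell}=\mathbb E(X_\ell\otimes X_k)$. Each $V_k:=V_{kk}$ is supposed invertible, and we put
\[
\Phi=g(V),\qquad \Psi=f(V),\qquad T=\Phi^{-1/2}\Psi\Phi^{-1/2}.
\]

\medskip
\noindent\textbf{Definition 2.1.} \textsl{Let $\beta^{(1)},\dots,\beta^{(q)}$ be an orthonormal basis of eigenvectors of $T$, with eigenvalues $\rho_1\geq\dots\geq\rho_q$. The MSLCA of $X$ consists of the canonical coefficients $\rho_j$ and the canonical directions $\Phi^{-1/2}\beta^{(j)}$.}

\section{Estimation and asymptotic theory}

We first recall the estimators. We then prove the main theorem and deduce the limiting law of the canonical coefficients.

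\subsection{The estimators and their convergence}

Given independent copies $X^{(1)},\dots,X^{(n)}$ of $X$, with sample mean $\overline X_n$, put
\begin{equation}\label{Vn}
\widehat V_n=\frac1n\sum_{i=1}^nX^{(i)}\otimes X^{(i)}-\overline X_n\otimes\overline X_n
\end{equation}
and
\[
\widehat\Phi_n=g(\widehat V_n),\qquad\widehat\Psi_n=f(\widehat V_n),\qquad
\widehat T_n=\widehat\Phi_n^{-1/2}\widehat\Psi_n\widehat\Phi_n^{-1/2}.
\]
The operator $\widehat\Phi_n$ is self-adjoint and non-negative, and it tends almost surely to $\Phi$ by the law of large numbers. Hence the probability that it is singular tends to $0$. We set $\widehat T_n=0$ on that event, which has no effect on limits in distribution.

By Chebyshev's inequality, a mean of $n$ i.i.d.\ centered square integrable vectors is $O_P(n^{-1/2})$. When $\mathbb E\|X\|^4<\infty$, this applies to both $X$ and $X\otimes X-V$, so that
\begin{equation}\label{rates}
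\overline X_n=O_P(n^{-1/2}),\qquad\widehat\Phi_n-\Phi=O_P(n^{-1/2}).
\end{equation}

\subsection{Asymptotic distribution}

For the rest of the paper we adopt the hypotheses of Nkiet (2017, Section 3.2): for every $k$, $\mathbb E\|X_k\|^4<\infty$ and $V_k$ is the identity of $\mathcal X_k$. Thus $\mathbb E\|X\|^4<\infty$, $\Phi=I$ and $T=\Psi$. The following is Theorem 3.2 of that paper.

\bigskip
\noindent\textbf{Theorem 3.1.} \textsl{The sequence $\sqrt n(\widehat T_n-T)$ tends in distribution to a centered normal random operator $U$ whose covariance operator is that of}
\[
Z=\sum_{k\neq\ell}\Big[\tau_k^*(X_\ell\otimes X_k)\tau_\ell
-\tfrac12\tau_k^*(X_k\otimes X_k)V_{k\ell}\tau_\ell
-\tfrac12\tau_\ell^*V_{\ell k}(X_k\otimes X_k)\tau_k\Big],
\]
\textsl{where the sum runs over ordered pairs $(k,\ell)$.}

\medskip
\noindent\textit{Proof.} Multiplying by blocks, we see that $Z=\varphi(X\otimes X)$, term by term, where $\varphi$ is the linear map
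\[
\varphi(A)=f(A)-\tfrac12g(A)T-\tfrac12Tg(A).
\]
Hence $Z$ is square integrable and $\mathbb E(Z)=\varphi(V)=\Psi-T=0$.

Write $R=\widehat\Phi_n^{1/2}=I+D$. Then $\widehat\Phi_n=I+2D+D^2$ and, when $R$ is invertible,
\begin{align*}
R(\widehat T_n-T)R&=\widehat\Psi_n-T-DT-TD-DTD,\\
\varphi(\widehat V_n)&=\widehat\Psi_n-T-DT-TD-\tfrac12(D^2T+TD^2).
\end{align*}
Subtracting gives the exact identity
\begin{equation}\label{key}
R(\widehat T_n-T)R=\varphi(\widehat V_n)+\tfrac12(D^2T+TD^2)-DTD.
\end{equation}
The inequality $|\sqrt x-1|\leq|x-1|$, applied to the eigenvalues of $\widehat\Phi_n$, gives $\|D\|\leq\|\widehat\Phi_n-I\|$. By (\ref{rates}), the terms of (\ref{key}) that are quadratic in $D$ are therefore $O_P(n^{-1})$, and so is the last term of (\ref{Vn}). Thus
\[
R\,\sqrt n(\widehat T_n-T)\,R=\frac1{\sqrt n}\sum_{i=1}^n\varphi(X^{(i)}\otimes X^{(i)})+O_P(n^{-1/2}).
\]
The summands are independent copies of $Z$, so the right-hand side tends in distribution to $U$ by the central limit theorem. Since $R\to I$ almost surely, Slutsky's theorem completes the proof. \hfill$\Box$

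\bigskip
\noindent\textbf{Remark 3.1.}

\noindent 1) The map $\varphi$ already occurs in Nkiet (2017), as a limit of random maps. Identity (\ref{key}) is an instance of the double commutator formula
\[
R^2T+TR^2-2RTR=[R,[R,T]],
\]
the operator form of $a^2+b^2-2ab=(a-b)^2$. This formula is familiar from the IMS localization of Schr\"odinger operators (see Cycon et al.\ (1987)).

\smallskip
\noindent 2) The proof does not use asymptotic normality of $\widehat V_n$, on which both the original proof and the usual delta method rest. Fourth moments serve only to ensure that $\mathbb E\|Z\|^2<\infty$ and $\sqrt n\,\|T\|\,\|\widehat\Phi_n-I\|^2\to0$ in probability. These two conditions suffice, since the remainder in the last display of the proof is then $o_P(1)$. For instance, second moments are enough when $X_1,\dots,X_K$ are independent, because then $T=0$ and $\mathbb E(\|X_k\|^2\|X_\ell\|^2)<\infty$ for $k\neq\ell$.

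\bigskip
We turn to the canonical coefficients. For a self-adjoint operator $A$, let $\Delta(A)$ list its eigenvalues in nonincreasing order; the map $\Delta$ is continuous. Put $\Lambda=\Delta(T)$ and $\widehat\Lambda_n=\Delta(\widehat T_n)$. Let $\rho'_1>\dots>\rho'_J$ be the distinct eigenvalues of $T$, with eigenspaces $E_j$ and orthogonal projectors $\Pi_j$. For self-adjoint $B$, define
\[
\zeta(B)=\big(\Delta(\Pi_1B\Pi_1),\dots,\Delta(\Pi_JB\Pi_J)\big)\in\mathbb R^q,
\]
where $\Pi_jB\Pi_j$ is regarded as an operator of $E_j$.

We use Sylvester's law of inertia: if $A$ is self-adjoint and $G$ is invertible, then $A$ and $G^*AG$ have the same number of positive eigenvalues. Counting eigenvalues by this law is standard (e.g., Parlett (1980)), and rescaling near a multiple root goes back to the work of Hsu (1941) and Anderson (1951) on determinantal equations. Together, the two devices give a quick proof of the following classical perturbation formula.

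\bigskip
\noindent\textbf{Lemma 3.1.} \textsl{If self-adjoint operators $B_n$ tend to $B$, and $A_n=T+n^{-1/2}B_n$, then $\sqrt n(\Delta(A_n)-\Lambda)\to\zeta(B)$.}

\medskip
\noindent\textit{Proof.} Fix $j$. Let $\mu_1\geq\mu_2\geq\cdots$ be the eigenvalues of $\Pi_jB\Pi_j$ on $E_j$, let $\nu=\sum_{i<j}\dim E_i$, and let $x$ be a real number different from every $\mu_i$. The invertible self-adjoint operator $G_n=n^{1/4}\Pi_j+(I-\Pi_j)$ satisfies $G_n(T-\rho'_jI)G_n=T-\rho'_jI$ and $n^{-1/4}G_n\to\Pi_j$. Therefore
\[
G_n\big(A_n-(\rho'_j+n^{-1/2}x)I\big)G_n\longrightarrow(T-\rho'_jI)+\Pi_j(B-xI)\Pi_j.
\]
The two terms of the limit act on $E_j^\perp$ and $E_j$ respectively. So the limit is invertible and has $\nu+\#\{i:\mu_i>x\}$ positive eigenvalues. By continuity of $\Delta$ and Sylvester's law, for large $n$ this is also the number of eigenvalues of $A_n$ above $\rho'_j+n^{-1/2}x$. In other words, for large $n$ and $1\leq i\leq\dim E_j$,
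\[
\sqrt n\big(\Delta(A_n)_{\nu+i}-\rho'_j\big)>x\iff\mu_i>x.
\]
Taking $x=\mu_i\pm\varepsilon$, with $\varepsilon>0$ arbitrarily small, gives the result. \hfill$\Box$

\bigskip
Putting $\xi_{mk}=\langle X_k,\tau_k\beta^{(m)}\rangle$ and
\[
Z_{mr}=\sum_{k\neq\ell}\xi_{mk}\xi_{r\ell}-\frac{\rho_m+\rho_r}2\sum_{k=1}^K\xi_{mk}\xi_{rk},
\]
we obtain Theorem 3.3 of Nkiet (2017) in the following form.

\bigskip
\noindent\textbf{Theorem 3.2.} \textsl{The sequence $\sqrt n(\widehat\Lambda_n-\Lambda)$ tends in distribution to $\zeta(U)$. The entries $U_{mr}=\langle\beta^{(m)},U\beta^{(r)}\rangle$ are jointly normal and centered, with covariances}
\[
C(m,r,s,t):=\mathbb E(U_{mr}U_{st})=\mathbb E(Z_{mr}Z_{st}).
\]

\noindent\textit{Proof.} By Skorokhod's representation theorem (Billingsley (1999), Theorem 6.7), random vectors converging in distribution have copies that converge almost surely to a copy of the limit. Take such copies of $B_n=\sqrt n(\widehat T_n-T)$ and $U$, and apply Lemma 3.1 pointwise. This proves the convergence.

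Next, the definition of $Z$ gives
\begin{equation}\label{entries}
\langle\beta^{(m)},Z\beta^{(r)}\rangle=\sum_{k\neq\ell}\Big[\xi_{mk}\xi_{r\ell}
-\tfrac12\xi_{mk}\langle X_k,V_{k\ell}\tau_\ell\beta^{(r)}\rangle
-\tfrac12\xi_{rk}\langle X_k,V_{k\ell}\tau_\ell\beta^{(m)}\rangle\Big].
\end{equation}
For fixed $k$, the equation $T\beta^{(r)}=\rho_r\beta^{(r)}$ yields $\sum_{\ell:\,\ell\neq k}V_{k\ell}\tau_\ell\beta^{(r)}=\rho_r\tau_k\beta^{(r)}$. Hence (\ref{entries}) equals $Z_{mr}$, and the covariances follow from Theorem 3.1. \hfill$\Box$

\bigskip
\noindent\textbf{Corollary 3.1.} \textsl{If $\rho_1>\dots>\rho_q$, the limiting law of $\sqrt n(\widehat\Lambda_n-\Lambda)$ is centered normal, with covariances $\sigma_{ij}=\mathbb E(Z_{ii}Z_{jj})$.}

\medskip
\noindent\textit{Proof.} Each $E_j$ is spanned by $\beta^{(j)}$, so $\zeta(U)=(U_{11},\dots,U_{qq})$. \hfill$\Box$

\bigskip
\noindent\textbf{Remark 3.2.}

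\noindent 1) Multiplying (\ref{entries}) for $(m,r)$ by (\ref{entries}) for $(s,t)$ and taking expectations gives the nine-term expression for $C(m,r,s,t)$ in Nkiet (2017). The four products with coefficient $\frac14$ are the terms called $\gamma$ there, the four with coefficient $-\frac12$ are the terms $-\theta$, and the remaining one is $\lambda$.

\smallskip
\noindent 2) That paper states the limit through $W=P^*UP$, where $P$ maps an orthonormal basis $(e_m)$ to $(\beta^{(m)})$. The projectors have to be taken in the same coordinates, that is, as $P^*\Pi_jP$. The limit is then $\zeta(U)$ for every choice of $(e_m)$. We have chosen $e_m=\beta^{(m)}$.

\section{Testing for mutual non-correlation}

We finally recover Theorems 4.1 and 4.2 of Nkiet (2017). They concern the hypothesis $\mathcal H_0$ that $V_{k\ell}=0$ whenever $k\neq\ell$. The assumptions of Section 3.2 remain in force.

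\subsection{The test statistic}

Choose an orthonormal basis in each $\mathcal X_k$, and let $Y_1,\dots,Y_q$ be the coordinates of $X$ in the concatenated basis. For $A\in\mathcal L(\mathcal X)$, let $w(A)$ list the matrix entries of $A$ that lie below the diagonal blocks. Their positions form a set $\mathcal P$ of pairs $(a,b)$ with $a>b$, whose cardinality is $d=\sum_{k>\ell}\dim\mathcal X_k\dim\mathcal X_\ell$. The statistic of Nkiet (2017) is
\[
\widehat S_n=\sum_{k>\ell}\operatorname{tr}\big((\tau_k\widehat T_n\tau_\ell^*)(\tau_k\widehat T_n\tau_\ell^*)^*\big)=\|w(\widehat T_n)\|^2.
\]

\subsection{Limiting law under the null hypothesis}

\noindent\textbf{Theorem 4.1.} \textsl{If $\mathcal H_0$ holds, then $n\widehat S_n$ tends in distribution to $\|\mathbb W\|^2$, where $\mathbb W$ is centered normal in $\mathbb R^d$ with covariance matrix}
\[
\Gamma=\big(\mathbb E(Y_aY_bY_{a'}Y_{b'})\big)_{(a,b),(a',b')\in\mathcal P}.
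\]

\noindent\textit{Proof.} Here $T=0$, so Theorem 3.1 gives $n\widehat S_n\to\|w(U)\|^2$ in distribution. The centered normal vector $w(U)$ has the covariance of $w(Z)=(Y_aY_b)_{(a,b)\in\mathcal P}$, which is centered. \hfill$\Box$

\subsection{The elliptical case}

Suppose now that $X$ has characteristic function $u\mapsto h(\langle u,Vu\rangle)$.

\bigskip
\noindent\textbf{Theorem 4.2.} \textsl{In this case, if $\mathcal H_0$ holds, the limiting law of $n\widehat S_n$ is that of $4h''(0)\chi^2_d$.}

\medskip
\noindent\textit{Proof.} Under $\mathcal H_0$ we have $V=I$. Comparing the coefficients of $s^4$ in the expansions at $0$ of the two sides of $\mathbb E(e^{is\langle u,X\rangle})=h(s^2\|u\|^2)$ gives $\mathbb E(\langle u,X\rangle^4)=12h''(0)\|u\|^4$. Differentiating this polynomial identity with respect to $u_a,u_b,u_{a'},u_{b'}$, we get
\[
\mathbb E(Y_aY_bY_{a'}Y_{b'})=4h''(0)\big(\delta_{aa'}\delta_{bb'}+\delta_{ab}\delta_{a'b'}+\delta_{ab'}\delta_{ba'}\big).
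\]
The last two products vanish when $a>b$ and $a'>b'$. Hence $\Gamma$ is $4h''(0)$ times the identity matrix, and Theorem 4.1 gives the result. \hfill$\Box$

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}

\item Anderson, T.W. (1951). The asymptotic distribution of certain characteristic roots and vectors. In \textit{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}. University of California Press.

\item Billingsley, P. (1999). \textit{Convergence of Probability Measures}, 2nd ed. Wiley.

\item Cycon, H.L., Froese, R.G., Kirsch, W., Simon, B. (1987). \textit{Schr\"odinger Operators}. Springer.

\item Djemby Bivigou, U., Nkiet, G.M. (2018). Robust multiple-set linear canonical analysis based on minimum covariance determinant estimator. arXiv:1811.02669.

\item Eaton, M.L., Tyler, D.E. (1991). On Wielandt's inequality and its application to the asymptotic distribution of the eigenvalues of a random symmetric matrix. \textit{Ann. Statist.} 19, 260--271.

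\item Eaton, M.L., Tyler, D.E. (1994). The asymptotic distribution of singular values with applications to canonical correlations and correspondence analysis. \textit{J. Multivariate Anal.} 50, 238--264.

\item Gifi, A. (1991). \textit{Nonlinear Multivariate Analysis}. Wiley.

\item Hsu, P.L. (1941). On the limiting distribution of roots of a determinantal equation. \textit{J. London Math. Soc.} 16, 183--194.

\item Kettenring, J.R. (1971). Canonical analysis of several sets of variables. \textit{Biometrika} 58, 433--451.

\item Neudecker, H., Wesselman, A.M. (1990). The asymptotic variance matrix of the sample correlation matrix. \textit{Linear Algebra Appl.} 127, 589--599.

\item Nkiet, G.M. (2017). Asymptotic theory of multiple-set linear canonical analysis. arXiv:1704.06428.

\item Parlett, B.N. (1980). \textit{The Symmetric Eigenvalue Problem}. Prentice-Hall.

\end{list}

\end{document}
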